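# Exact Global Minimization of Sparse Quadratic Programs with Simple Bounds: Smoothed Polynomial Time for Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** The sparse active set method of Coleman and Hulbert stops after finitely many steps at a point satisfying the second order necessary conditions. We give a deterministic algorithm, built on the same symbolic Cholesky factorization, that always returns an exact global minimizer, and we bound its running time when the linear term is random. Let the Hessian be any rational symmetric matrix of order $n$ whose diagonal entries are at most $\alpha\ge0$ and whose symbolic Cholesky factor has at most $w$ nonzeros per column. Suppose the entries of the linear term are independent, sufficiently fine discretizations of variables with density at most $\phi$. Then the expected running time is at most $30^w(1+n\phi\alpha/w)^{w/2}$ times a fixed polynomial in the input length. For every fixed treewidth this is polynomial in the input length and $\phi\alpha$, although the unperturbed problem is strongly NP-hard for treewidth two. The columns of a leading positive definite block need not be counted. Under the randomized Strong Exponential Time Hypothesis, the exponent $w/2$ of $\phi\alpha$ cannot be lowered below $(w-4)/2$ for any fixed $w\ge5$.

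**Keywords:** quadratic programming, simple bounds, active set methods, global minimization, sparse Cholesky factorization, treewidth, smoothed analysis

## 1 Introduction

### 1.1 The problem

We consider the problem

$$
\min\ q(x)=\tfrac12x^TAx+b^Tx,\qquad -1\le x\le 1, \tag{1}
$$

where $A$ is a sparse symmetric matrix of order $n$ with arbitrary inertia. Other finite bounds can be rescaled to this form, and all parameters below refer to the rescaled problem.

Coleman and Hulbert [9, Theorem 2.3] proved that their algorithm *GSA* terminates at a first order point whose reduced Hessian is positive definite. That point need not be a global minimizer, or even a local one if it is degenerate. Their proof limits the number of iterations only through the number of active sets, which is $3^n$. Sparsity makes each of their iterations cheaper, but it has no role in the convergence theorem.

We strengthen both the conclusion and the bound. Our algorithm returns a global minimizer with a positive definite reduced Hessian for every rational input. To describe its cost, order the variables so that all but the last $k$ form a positive definite block; $k=n$ is always allowed. Let $w$ be the largest number of nonzeros in one of the last $k$ columns of the symbolic Cholesky factor, and let $\alpha\ge0$ bound the last $k$ diagonal entries of $A$ from above. If the $b_i$ are independent, finely discretized random variables of density at most $\phi$, the expected running time is at most

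$$
M=30^w\Bigl(1+\frac{k\phi\alpha}{w}\Bigr)^{w/2} \tag{2}
$$

times a fixed polynomial in the input length (Theorem 4.5). The matrix $A$ is not perturbed, and we assume nothing about its conditioning or signs. The exponent of $\phi\alpha$ is optimal up to an additive constant, unless the randomized Strong Exponential Time Hypothesis fails (Theorem 5.1).

Much is known about the worst case. Testing local optimality is co-NP-hard [21], and finding a local minimizer over a polytope is NP-hard [1]. Fearnley, Goldberg, Hollender and Savani [12] showed that finding even a first order point of (1) is CLS-complete. Kontogiannis, Pagourtzis and Panageas [15] find a local minimizer in polynomial time when $A$ has one negative eigenvalue. They also observe that the CLS-hard instances become strictly convex when two variables are fixed, which is the case $k=2$ here.

The closest work on sparse problems is by Del Pia and Khajavirad [11]. They solve (1) in strongly polynomial time when the graph of $A$ is a forest, and they give further polynomial classes by exploiting variables with $a_{ii}\le0$. They also prove strong NP-hardness for treewidth two, that is, for $w=3$. So some assumption such as our perturbation is needed. For bounded treewidth, the binary problem is polynomial [10], and the continuous problem can be approximated within $\epsilon$ in time polynomial in $1/\epsilon$ [6]. Bhathena, Fattahi, Gómez and Küçükyavuz [5] give an exact dynamic program for convex problems with indicator variables under further structural assumptions.

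Our model is the smoothed analysis of Spielman and Teng [25], in the bounded density form of Beier and Vöcking [3]. The arguments of [3] and of Röglin and Vöcking [23] use the gap between the two best solutions of a discrete problem, and (1) has no such gap. Kelner and Nikolova [14] analyzed low rank quasi-concave minimization under a different perturbation. We know of no earlier smoothed polynomial bound for exact global solution of (1) at bounded treewidth. Our algorithm combines nonserial dynamic programming [4] with coarse-to-fine refinement, as in [22]. The main new step is a bound on the expected number of nearly optimal grid points that does not grow as the grid is refined.

Section 2 presents the algorithm and proves that it is correct. Section 3 implements it on the structure of the Cholesky factor. Section 4 bounds its running time, Section 5 proves the lower bound, and Section 6 lists what remains open.

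### 1.2 Notation and Background

We write $C>0$ when $C$ is positive definite. For an index set $F$, the principal submatrix and subvector are $A_F$ and $x_F$, and the empty matrix counts as positive definite. The gradient is $g(x)=Ax+b$. The *free set* of a feasible point $x$ is $F=\{i:|x_i|<1\}$. A global minimizer satisfies

$$
g_F(x)=0,\qquad x_ig_i(x)\le0\ \ (i\notin F),\qquad A_F\text{ positive semidefinite}. \tag{3}
$$

The data are rational, $\mathcal L$ bounds the input length, and time is measured in bit operations. Strictly convex quadratic programs can be solved exactly in polynomial time [16].

The graph of $A$ joins $i\ne j$ when $a_{ij}\ne0$. Let $X_j$ be the set of row indices in column $j$ of the symbolic Cholesky factor. By the Path Lemma of Rose, Tarjan and Lueker [24], $X_j$ consists of $j$ and those $i>j$ that are joined to $j$ by a path whose interior vertices are all smaller than $j$. The factor of each positive definite $A_F$ fits in this structure [9, Theorem 3.1].

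The input includes the ordering and a split into $P=\{1,\dots,n-k\}$ and $K=\{n-k+1,\dots,n\}$, with $A_P>0$ and $k\ge1$. We put

$$
w=\max_{j\in K}|X_j|,\qquad \alpha=\max\bigl(0,\max_{j\in K}a_{jj}\bigr),\qquad
\Lambda=\|A\|_\infty,\qquad \theta=1+n\Lambda\|A_P^{-1}\|_\infty ,
$$

with $\theta=1$ if $P$ is empty. When $P$ is empty, the least $w$ over all orderings is the treewidth plus one. For fixed treewidth, such an ordering can be found in linear time [7].

We call a random vector $b$ *$(\phi,\xi)$-smooth*, where $\phi>0$, if its entries are independent and

$$
\Pr[b_i\in I]\le\phi|I|+\xi\qquad\text{for every }i\text{ and every interval }I. \tag{4}
$$

The term $\xi$ allows for finite precision. For example, take any vector and add to each entry an independent uniform choice from $N$ equally spaced points running from $-\sigma$ to $\sigma$. The result satisfies (4) with $\phi=1/(2\sigma)$ and $\xi=1/N$.

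## 2 A Global Active Set Algorithm

### 2.1 The Algorithm

For $y\in[-1,1]^K$, let $x_P(y)$ be the unique minimizer of $q$ over $[-1,1]^P$ when $x_K=y$. Let $f(y)=q(x_P(y),y)$. The algorithm works in stages $s=0,1,\dots$. At stage $s$ we define

$$
h_s=2^{1-s},\qquad Y_s=\{-1,-1+h_s,\dots,1\},\qquad e_s=k\alpha h_s^2/8,
$$

$$
f_s=\min_{y\in Y_s^K}f(y),\qquad T_s=\{y\in Y_s^K: f(y)\le f_s+2e_s\}.
$$

The set $T_s$ can be exponentially large, so we store only its projections

$$
U_j^s=\{y_{X_j}:y\in T_s\},\qquad j\in K .
$$

Section 3 shows how to compute these, together with a point $\hat y\in Y_s^K$ at which $f(\hat y)=f_s$.

Each stage ends with a *test* of one active set. Set

$$
\hat x=(x_P(\hat y),\hat y),\qquad D_s=\max_{y\in T_s}\|y-\hat y\|_\infty,\qquad r_s=\theta(D_s+h_s).
$$

The number $D_s$ can be read from the projections. Bind every variable with $|g_i(\hat x)|>\Lambda r_s$ at the value $-\operatorname{sign}g_i(\hat x)$, and let $F$ be the set of remaining variables. If $A_F>0$, solve $g_F(x)=0$ for $x_F$. The test *succeeds* if $A_F>0$ and this point $x$ is feasible.

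On degenerate problems the test may never succeed. As a safeguard we also enumerate all $3^n$ active sets, alternating elementary steps between the two procedures. Figure 1 shows the resulting algorithm, which does not need to know $\phi$ or $\xi$.

```
Factor A symbolically and compute α, Λ and θ.
Run (R) and (E) in alternation until one of them returns.

(R) for s = 0, 1, 2, ... do
        compute the tables U_j^s and a best grid point ŷ.
        bind each i with |g_i(x̂)| > Λ r_s; let F be the rest.
        if A_F > 0 and the Newton point x is feasible, return x.
    enddo

(E) for each F with A_F > 0, and each choice of bounds outside F, do
        solve g_F(x) = 0 for x_F.
    enddo
    return the best feasible point found.
```

Figure 1: The Grid Refinement Active Set algorithm *GRAS*

### 2.2 A Proof of Convergence

The first lemma is a standard second order rounding estimate; compare [19].

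**Lemma 2.1** *For every $y\in[-1,1]^K$ there is a $y'\in Y_s^K$ with $\|y'-y\|_\infty<h_s$ and $f(y')\le f(y)+e_s$.*

**Proof:** As a function of $y_i$ alone, $f(y)-\alpha y_i^2/2$ is a minimum of concave functions, so it is concave. Suppose $y_i$ lies strictly between the grid points $t$ and $t+h_s$. The chord of $f$ between these points exceeds $f(y)$ by at most

$$
\tfrac\alpha2(y_i-t)(t+h_s-y_i)\le\alpha h_s^2/8 .
$$

Hence moving $y_i$ to the better endpoint increases $f$ by at most this amount. Apply this to each of the $k$ coordinates in turn. ∎

**Lemma 2.2** *Every global minimizer $x^*$ satisfies $\|x^*-\hat x\|_\infty\le r_s$.*

**Proof:** The point $y^*=x^*_K$ minimizes $f$, and $x^*_P=x_P(y^*)$. Lemma 2.1 gives a grid point within $h_s$ of $y^*$ whose value is at most $f(y^*)+e_s\le f_s+e_s$. That point lies in $T_s$, so $\|y^*-\hat y\|_\infty\le D_s+h_s$.

Put $d=x_P(y^*)-x_P(\hat y)$. Adding the first order conditions of the two convex problems gives $d^TA_Pd\le-d^TA_{PK}(y^*-\hat y)$, where $A_{PK}$ is the off-diagonal block. The 2-norm of a symmetric matrix is at most its $\infty$-norm. Therefore

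$$
\|d\|_\infty\le\|d\|_2\le\|A_P^{-1}\|_\infty\,\Lambda\,\|y^*-\hat y\|_2\le\theta\|y^*-\hat y\|_\infty .\qquad∎
$$

We say that the problem has *margin $\mu\ge0$* if $|g_i(x^*)|>\mu$ whenever $x^*$ is a global minimizer and $|x_i^*|=1$.

**Lemma 2.3** *If the test succeeds, it returns a global minimizer whose reduced Hessian is positive definite. If the problem has margin $2\Lambda r_s$, the test succeeds at stage $s$.*

**Proof:** Let $x^*$ be a global minimizer. By Lemma 2.2,

$$
|g_i(x^*)-g_i(\hat x)|\le\Lambda r_s\quad\text{for all }i. \tag{5}
$$

If the test binds variable $i$, then $g_i(x^*)$ is nonzero and has the sign of $g_i(\hat x)$. By (3), $x_i^*$ equals the value assigned by the test. So $x^*$ lies in the affine space on which the test works. When $A_F>0$, the Newton point minimizes $q$ on this space. If it is feasible, it is therefore a global minimizer, and its free set is contained in $F$.

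Now assume the margin. By (5), $F$ is exactly the free set of $x^*$. Suppose $A_F$ were singular. Moving from $x^*$ along a null vector of $A_F$ changes neither $q$ nor $g_F$. We would reach a global minimizer with some $i\in F$ at a bound and $g_i=0$, contrary to the margin. Thus $A_F>0$, and the Newton point is $x^*$. ∎

**Theorem 2.4** *For every rational $A$ and $b$, the algorithm GRAS returns a global minimizer of (1) within time $3^n\mathcal L^{O(1)}$. This point satisfies (3) with $A_F>0$.*

**Proof:** Lemma 2.3 covers a return from (R). Procedure (E) finishes within the stated time. A global minimizer with the fewest free variables has $A_F>0$, since otherwise moving along a null vector would bind another variable. Hence (E) finds a global minimizer. The free set of every point it considers indexes a principal submatrix of a positive definite matrix. ∎

The worst case bound here is that of classical enumeration. The improvement comes from (R), to which we now turn.

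## 3 A Sparse Implementation

### 3.1 The Data Structure

The factorizations in the test and in (E) use the static structure of [9], in the form $LDL^T$ so that they remain rational. We attach one table to each column $j\in K$. These tables, and the convex subproblems when $P$ is nonempty, need additional storage.

If $X_j\ne\{j\}$, the *parent* of $j$ is $\pi(j)=\min(X_j\setminus\{j\})$. This defines the elimination forest on $K$. We have

$$
X_j\setminus\{j\}\subseteq X_{\pi(j)} \tag{6}
$$

by [9, Lemma 3.2]. It follows by induction that every element of $X_j\setminus\{j\}$ is an ancestor of $j$.

**Lemma 3.1** *We can write $f(y)=\sum_{j\in K}\varphi_j(y_{X_j})$, where each $\varphi_j$ can be evaluated exactly at a rational point in polynomial time.*

**Proof:** Assign to $\varphi_j$ the terms $\frac12a_{jj}y_j^2+b_jy_j+\sum_{i>j}a_{ij}y_iy_j$.

The minimization over $x_P$ separates over the connected components $Q$ of the graph of $A_P$. The contribution of $Q$ is the value of a strictly convex quadratic program, and it depends only on the neighbors of $Q$ in $K$. Let $j$ be the smallest such neighbor. Every other one is joined to $j$ by a path through $Q$, so it lies in $X_j$ by the Path Lemma. Assign the contribution of $Q$ to $\varphi_j$. If $Q$ has no neighbors, assign this constant to $\varphi_n$. ∎

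### 3.2 Refining the Tables

We first form lists of candidates. Let $C_j^0=Y_0^{X_j}$. For $s\ge1$, let $C_j^s$ consist of the points of $Y_s^{X_j}$ within $\infty$-distance $h_s$ of a point of $U_j^{s-1}$. Thus

$$
|C_j^0|\le2^w,\qquad |C_j^s|\le3^w|U_j^{s-1}|. \tag{7}
$$

**Lemma 3.2** *If $y\in T_s$, then $y_{X_j}\in C_j^s$ for all $j\in K$.*

**Proof:** This is clear for $s=0$. For $s\ge1$, round $y$ to $y'\in Y_{s-1}^K$ by Lemma 2.1. Because $y$ lies on the finer grid, $\|y'-y\|_\infty\le h_s$. Since $f_s\le f_{s-1}$ and $e_s=e_{s-1}/4$,

$$
f(y')\le f_s+2e_s+e_{s-1}\le f_{s-1}+2e_{s-1}.
$$

Hence $y'\in T_{s-1}$. ∎

**Theorem 3.3** *Stage $s$ can be carried out in time $(\mathcal L+s)^{O(1)}\bigl(1+\sum_{j\in K}|C_j^s|\bigr)$.*

**Proof:** Call $y$ *admissible* if $y_{X_j}\in C_j^s$ for all $j$. We make the usual two passes over the elimination forest. Write $X_j'=X_j\setminus\{j\}$, and let an empty minimum be $+\infty$.

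Going from the leaves to the roots, compute for $z\in C_j^s$

$$
u_j(z)=\varphi_j(z)+\sum_{c:\,\pi(c)=j}m_c(z_{X_c'}),\qquad
m_j(t)=\min\{u_j(z):z\in C_j^s,\ z_{X_j'}=t\}.
$$

Only finite entries are stored. Going back down, set $\delta_j(z)=u_j(z)-\min u_j$ at each root. For a child $c$ of $j$, and with $t=z_{X_c'}$, set

$$
\delta_c(z)=u_c(z)-m_c(t)+\min\{\delta_j(z'):z'\in C_j^s,\ z'_{X_c'}=t\}.
$$

By (6), the terms and lists in the subtree at $c$ share only the variables $X_c'$ with those outside it. Once these variables are fixed, the two parts can be minimized independently. By induction, $\delta_j(z)$ is the least value of $f$ over admissible $y$ with $y_{X_j}=z$, minus the least value over all admissible $y$.

By Lemma 3.2 every point of $T_s$ is admissible. The second of these values is therefore $f_s$, and

$$
U_j^s=\{z\in C_j^s:\delta_j(z)\le2e_s\}.
$$

Following minimizing entries from the roots gives $\hat y$.

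Each list entry takes part in $O(k)$ dictionary operations, on keys of $O(w(s+1))$ bits. Each stored number is a signed sum of $O(k)$ values of the functions $\varphi_j$, so its length is polynomial in $\mathcal L+s$. Forming the lists takes polynomial time per entry, and the test takes polynomial time. ∎

## 4 Bounding the Running Time

### 4.1 Counting Nearly Optimal Points

The next lemma applies to an arbitrary function on the grid. Its proof uses three classical ideas from convex analysis: Minty's parametrization of a monotone map [20], the Brøndsted–Rockafellar estimate for approximate subgradients [8], and integration of the minors of a Hessian (see [2]).

**Lemma 4.1** *Let $Z=Y_s^d$ and $h=h_s$, and let $V:Z\to\mathbb R$ and $\epsilon\ge0$ be fixed. Let $\beta\in\mathbb R^d$ be $(\phi,\xi)$-smooth with $\xi\le h$. Let $N(\beta)$ be the number of $z\in Z$ at which $V(z)+\beta^Tz$ is within $\epsilon$ of its minimum over $Z$. Then*

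$$
\mathbb E\,N(\beta)\le\Bigl(8+\frac{12}{h}\sqrt{\frac{\phi\epsilon}{d}}\Bigr)^d .
$$

**Proof:** Since $-\beta$ is also $(\phi,\xi)$-smooth, we may count the points at which $\beta^Tz-V(z)$ is within $\epsilon$ of its maximum. Fix $\epsilon'>\epsilon$, choose $\eta>0$ with $\eta\ln|Z|\le\epsilon'-\epsilon$, and define

$$
W(\gamma)=\eta\ln\sum_{z\in Z}\exp\bigl((\gamma^Tz-V(z))/\eta\bigr).
$$

This function exceeds $\max_z(\gamma^Tz-V(z))$ by an amount between $0$ and $\epsilon'-\epsilon$. Its gradient is the mean of a probability distribution with support $Z$, so it lies in $[-1,1]^d$. Its Hessian $H(\gamma)$ is $1/\eta$ times the covariance matrix of that distribution, so $H(\gamma)>0$.

Put $\lambda=2\phi$. The map $\Psi(\gamma)=\nabla W(\gamma)+\lambda\gamma$ is the gradient of a strongly convex function, and hence is a diffeomorphism of $\mathbb R^d$.

We first bound $N(\beta)$ by a volume. If $z$ is counted, then for every $\gamma$,

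$$
W(\gamma)\ge\gamma^Tz-V(z)\ge W(\beta)-\epsilon'+(\gamma-\beta)^Tz. \tag{8}
$$

Take any $u$ with $\|u-z\|_\infty<h/2$, and let $\gamma$ solve $\Psi(\gamma)=u+\lambda\beta$. Then $\nabla W(\gamma)=u-\lambda(\gamma-\beta)$. Adding (8) to the inequality $W(\beta)\ge W(\gamma)+(\beta-\gamma)^T\nabla W(\gamma)$ gives

$$
\lambda\|\gamma-\beta\|_2^2\le\epsilon'+(\gamma-\beta)^T(u-z)\le\epsilon'+\tfrac12\sqrt d\,h\,\|\gamma-\beta\|_2 .
$$

It follows that

$$
\|\gamma-\beta\|_2\le R:=\sqrt{\epsilon'/\lambda}+\frac{\sqrt d\,h}{2\lambda}.
$$

So the image under $\Psi$ of the ball of radius $R$ about $\beta$ contains $N(\beta)$ disjoint cubes of side $h$. On this ball, $\exp(-d\|\gamma-\beta\|_2^2/(2R^2))\ge e^{-d/2}$. Changing variables, we obtain

$$
N(\beta)h^d\le e^{d/2}\int_{\mathbb R^d}\det(\lambda I+H(\gamma))\prod_{i=1}^d\exp\Bigl(-\frac{d(\gamma_i-\beta_i)^2}{2R^2}\Bigr)\,d\gamma. \tag{9}
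$$

Next we take expectations. Define

$$
p_i(t)=\mathbb E\exp\Bigl(-\frac{d(t-\beta_i)^2}{2R^2}\Bigr),\qquad \kappa=R\sqrt{2\pi/d}.
$$

Then $\int p_i=\kappa$. The superlevel sets of the Gaussian kernel are intervals, and their lengths integrate to $\kappa$ over the levels in $(0,1)$. Thus (4) gives $p_i(t)\le\phi\kappa+\xi$. By independence, the expectation of the product in (9) is $\prod_ip_i(\gamma_i)$.

Expand the determinant in principal minors:

$$
\det(\lambda I+H)=\sum_{J\subseteq\{1,\dots,d\}}\lambda^{d-|J|}\det H_J .
$$

Fix $J$ and the coordinates of $\gamma$ outside $J$. By strict convexity, the map $\gamma_J\mapsto(\nabla W(\gamma))_J$ is injective. Its image lies in $[-1,1]^J$, and its Jacobian is $\det H_J>0$. Hence $\int\det H_J\,d\gamma_J\le2^{|J|}$. Using the pointwise bound on $p_i$ for $i\in J$, and its integral for $i\notin J$, we get

$$
\int\det H_J(\gamma)\prod_ip_i(\gamma_i)\,d\gamma\le\bigl(2(\phi\kappa+\xi)\bigr)^{|J|}\kappa^{d-|J|}.
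$$

Summing over $J$ yields

$$
h^d\,\mathbb E N(\beta)\le\bigl(\sqrt e\,(\lambda\kappa+2\phi\kappa+2\xi)\bigr)^d .
$$

Finally,

$$
\lambda\kappa+2\phi\kappa=4\sqrt{\pi\phi\epsilon'/d}+\sqrt{2\pi}\,h .
$$

We have $\xi\le h$, $4\sqrt{\pi e}<12$ and $\sqrt e(\sqrt{2\pi}+2)<8$. Letting $\epsilon'$ decrease to $\epsilon$ completes the proof. ∎

**Lemma 4.2** *If $b$ is $(\phi,\xi)$-smooth and $\xi\le h_s$, then $\mathbb E|U_j^s|\le10^w(1+k\phi\alpha/w)^{w/2}$ for each $j\in K$.*

**Proof:** Write $X=X_j$ and $d=|X|$, and condition on the entries of $b$ outside $X$. The function

$$
V(z)=\min\{f(y)-b_X^Tz:\ y\in Y_s^K,\ y_X=z\} \tag{10}
$$

does not depend on $b_X$. The table $U_j^s$ is exactly the set counted in Lemma 4.1, with $\beta=b_X$ and $\epsilon=2e_s=k\alpha h_s^2/4$. Therefore

$$
\mathbb E|U_j^s|\le\bigl(8+6\sqrt{k\phi\alpha/d}\bigr)^d\le10^d(1+k\phi\alpha/d)^{d/2},
$$

where the second step is the Cauchy–Schwarz inequality. The last expression increases with $d$, and $d\le w$. ∎

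### 4.2 Identifying the Active Set

Part (a) of the next lemma is an isolation estimate in the spirit of [3].

**Lemma 4.3** *Let $b$ be $(\phi,\xi)$-smooth.*

*(a) For $\delta>0$, $\ \Pr[D_s\ge\delta]\le k\,(128\,\phi e_s/\delta^2+4\xi/\delta)$.*

*(b) For $\mu\ge0$, the problem fails to have margin $\mu$ with probability at most $2n(\phi\mu+\xi)$.*

**Proof:** (a) Fix $i\in K$, condition on the other entries of $b$, and take $V$ from (10) with $X=\{i\}$. Let $t(\beta)$ be a minimizer of $V(t)+\beta t$ over $Y_s$. This is a nonincreasing function of $\beta$.

Fix $\epsilon>2e_s$ and put $\eta=4\epsilon/\delta$. Call $\beta$ *bad* if there are $t_1,t_2$ with $t_2-t_1\ge\delta$ that both come within $\epsilon$ of the minimum. For bad $\beta$, comparing $t(\beta+\eta)$ with $t_1$ gives $t(\beta+\eta)\le t_1+\epsilon/\eta$. Similarly, $t(\beta-\eta)\ge t_2-\epsilon/\eta$. So $t$ drops by at least $\delta/2$ across $[\beta-\eta,\beta+\eta]$.

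The total drop of $t$ is at most $2$. Hence a set of bad values with pairwise distances greater than $2\eta$ has at most $4/\delta$ elements. Taking a maximal such set, we cover all bad values by at most $4/\delta$ intervals of length $4\eta$. Thus

$$
\Pr[b_i\text{ is bad}]\le64\phi\epsilon/\delta^2+4\xi/\delta .
$$

If $D_s\ge\delta$, then some $b_i$ is bad. Sum over $i\in K$ and let $\epsilon$ decrease to $2e_s$.

(b) Fix $i$ and condition on the other entries of $b$. The set $\mathcal M$ of minimizers of $q$ on the face $x_i=1$ is compact and does not depend on $b_i$. Let $\nu=\max_{x\in\mathcal M}(Ax)_i$.

Suppose some global minimizer $x^*$ has $x_i^*=1$ and $|g_i(x^*)|\le\mu$. Then every point of $\mathcal M$ is a global minimizer, so (3) gives $\nu+b_i\le0$. Also $\nu+b_i\ge g_i(x^*)\ge-\mu$. Thus $b_i$ lies in a fixed interval of length $\mu$. The face $x_i=-1$ is treated in the same way, and we sum over all $2n$ faces. ∎

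Define

$$
\Gamma=24n^2\theta(1+\phi\Lambda).
$$

**Lemma 4.4** *If $b$ is $(\phi,\xi)$-smooth and $\xi\le h_s\le1$, the test fails at stage $s$ with probability at most $\Gamma\sqrt{h_s}$.*

**Proof:** Write $h=h_s$. If $D_s<\sqrt h$, then $2\Lambda r_s\le4\Lambda\theta\sqrt h$. By Lemma 2.3, failure requires either $D_s\ge\sqrt h$ or the absence of margin $4\Lambda\theta\sqrt h$. By Lemma 4.3, the probability of this is at most

$$
16k^2\phi\alpha h+4k\sqrt h+8n\phi\Lambda\theta\sqrt h+2nh .
$$

Since $\alpha\le\Lambda$, $k\le n$ and $\theta\ge1$, this is at most $\Gamma\sqrt h$. ∎

### 4.3 The Main Theorem

**Theorem 4.5** *Let $A$ be a rational symmetric matrix with $A_P>0$, where $P$ may be empty. Let $b$ be a $(\phi,\xi)$-smooth rational vector, and suppose the input length never exceeds $\mathcal L$. Put $M=30^w(1+k\phi\alpha/w)^{w/2}$. Then GRAS always returns a global minimizer of (1) that satisfies (3) with $A_F>0$. Moreover:*

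*(a) For $0<\delta<1$, its running time is at most $\delta^{-1}M\mathcal L^{O(1)}$ with probability at least $1-\delta-\Gamma\sqrt{2\xi}$.*

*(b) If $\xi\le9^{-n}/(2\Gamma^2)$, its expected running time is at most $M\mathcal L^{O(1)}$.*

*The constants in the exponents of $\mathcal L$ are absolute.*

**Proof:** The first assertion is Theorem 2.4. We may assume $\xi<1/2$, since otherwise (a) and (b) are vacuous.

The entry $b_1$ takes at most $2^{\mathcal L+1}$ values, so (4) forces $\xi\ge2^{-\mathcal L-1}$. Let $S$ be the largest integer with $h_S\ge\xi$. Then $S\le\mathcal L+2$ and $h_S<2\xi<1$.

Let $\tau$ be the time for the preprocessing and stages $0,\dots,S$, carried out whether or not an earlier test succeeds. Theorem 3.3, inequality (7) and Lemma 4.2 give

$$
\mathbb E\tau\le M\mathcal L^{O(1)} .
$$

By Lemma 4.4, the test at stage $S$ succeeds except with probability at most $\Gamma\sqrt{2\xi}$. When it succeeds, the running time is $O(\tau)$. Markov's inequality now gives (a).

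Under the assumption of (b), the failure probability is at most $3^{-n}$. The running time never exceeds $3^n\mathcal L^{O(1)}$, so failures add only $\mathcal L^{O(1)}$ to the expectation. ∎

For the uniform perturbation of Section 1.2, part (b) needs $O(n+\log\Gamma)$ random bits per entry. Part (a) gives probability at least $1-2\delta$ with $O(\log(\Gamma/\delta))$ bits per entry.

**Corollary 4.6** *Under the assumptions of Theorem 4.5(b), and with a suitable ordering, the expected running time is at most $\mathcal L^{O(1)}$ times*

1. *$O\bigl((1+n\phi\alpha)^{(t+1)/2}\bigr)$, if the graph of $A$ has fixed treewidth $t$;*
2. *$\exp\bigl(O(\sqrt n\log(2n+\phi\alpha))\bigr)$, if the graph of $A$ is planar;*
3. *$30^k(1+\phi\alpha)^{k/2}$, for any sparsity pattern, if $k$ given variables are ordered last and deleting them leaves a positive definite matrix.*

**Proof:** The quantity $M$ increases with $w$. In the first two cases take $P$ empty, with $w=t+1$ in the first and $w=O(\sqrt n)$ by nested dissection [17] in the second. In the third case $w\le k$. ∎

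## 5 A Lower Bound

The randomized Strong Exponential Time Hypothesis (see [13]) implies the following. For no $\epsilon>0$ can a bounded error algorithm decide satisfiability of CNF formulas with $m$ variables in time $2^{(1-\epsilon)m}$ times a polynomial in the size of the formula. We follow the general plan of Lokshtanov, Marx and Saurabh [18], packing many Boolean variables into each vertex of a small separator.

**Theorem 5.1** *Fix $w\ge5$ and $0<\delta<(w-4)/2$. Suppose an algorithm returns a global minimizer of (1) in expected time*

$$
(1+\phi\alpha)^{(w-4)/2-\delta}\mathcal L^{O(1)}
$$

*for all inputs satisfying the assumptions of Theorem 4.5(b) with $P$ empty and at most $w$ nonzeros in each column of the symbolic factor. Then the randomized Strong Exponential Time Hypothesis is false.*

**Proof:** Put $p=w-4$. Take a formula with $m=p\ell\ge3$ variables, adding unused variables if necessary. We may assume that no clause contains a variable together with its negation. Write each index as $t=(i-1)\ell+j$, with $1\le i\le p$ and $1\le j\le\ell$.

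We construct a quadratic on the unit box. There are $p$ shared variables $y_1,\dots,y_p$. Each clause has its own variables $z_t,r_t,v_t$ for $t=1,\dots,m$, except that $r_{i\ell}$ is identified with $y_i$.

For a given clause, let $\lambda_t$ be $z_t$, $1-z_t$ or $0$, according as Boolean variable $t$ occurs in it positively, negatively or not at all. The clause has the residuals

$$
r_t-r_t^--2^{-j}z_t,\qquad v_t-v_{t-1}-\frac{1-\lambda_t}{m-1}\qquad(t=1,\dots,m),
$$

where $v_0=0$, and $r_t^-$ is $0$ for $j=1$ and $r_{t-1}$ otherwise. Let $\Phi$ be the sum, over all clauses, of the squared residuals and the terms $z_t(1-z_t)$. Then $\Phi\ge0$ on the box.

Order the variables clause by clause as $z_1,r_1,v_1,z_2,r_2,v_2,\dots$, skipping the shared variables and placing them last. Two unshared variables that interact are at most three places apart. By the Path Lemma, each column of the factor contains at most four unshared and $p$ shared indices. So it has at most $w$ nonzeros.

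Suppose the formula is satisfiable. Give every clause the same satisfying assignment $z$, and choose the other variables to make all residuals zero. Then $0\le r_t<1$. Also $0\le v_t\le1$, because each clause has some $\lambda_t=1$. Hence $\min\Phi=0$.

Conversely, put $\omega=2^{-\ell}/m^2$ and suppose $\min\Phi<\omega^2$. The coefficient of each $z_t^2$ is at most $\frac14+\frac14-1<0$, so every $z_t$ is binary at a minimizer. All residuals there are smaller than $\omega$ in absolute value.

For each clause, the number $\sum_j2^{-j}z_{(i-1)\ell+j}$ is then less than $\ell\omega$ away from $y_i$. These numbers are multiples of $2^{-\ell}$, and $2\ell\omega\le2^{-\ell}$. So all clauses carry the same assignment. If this assignment falsified a clause, that clause would have

$$
v_m>\frac m{m-1}-m\omega>1,
$$

which is infeasible. Therefore the formula is satisfiable.

Rescale to the form (1). Both $n$ and $\alpha$ are polynomial in the size of the formula. Perturb the linear term uniformly as in Section 1.2, with $\sigma=\omega^2/(4n)$ and with $N$ a power of two large enough for Theorem 4.5(b). The input length remains polynomial.

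The perturbation changes each objective value by at most $\omega^2/4$. A global minimizer $x$ of the perturbed problem therefore has $\Phi(x)\le\min\Phi+\omega^2/2$. So $\Phi(x)<\omega^2$ exactly when the formula is satisfiable.

Since $\phi=2nm^44^\ell$, the assumed algorithm decides satisfiability in expected time

$$
4^{\ell(p/2-\delta)}=2^{(1-2\delta/p)m}
$$

times a polynomial in the size of the formula. Stopping it after three times this bound gives a bounded error algorithm. ∎

## 6 Conclusion

The symbolic factorization that Coleman and Hulbert use to store their reduced Hessians also controls the cost of finding an optimal active set. For bounded column counts and a finely perturbed linear term, an exact global minimizer can be found in expected time polynomial in the input length and $\phi\alpha$. Under the randomized Strong Exponential Time Hypothesis, the best possible exponent of $\phi\alpha$ lies between $(w-4)/2$ and $w/2$ for each fixed $w\ge5$.

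Our bound concerns perturbed problems, and the worst case of *GRAS* remains exponential. The algorithm also needs more storage than *GSA*, and we have not tested it numerically.

The main open question is whether the factor $k^{w/2}$ in (2) is necessary. It appears because the rounding errors of all $k$ variables are charged to every table. Removing it would give a bound that is fixed parameter tractable in $w$ and $\phi\alpha$.

## References

[1] A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. *Mathematical Programming*, 195:783–792, 2022.

[2] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Mathematische Zeitschrift*, 230:259–316, 1999.

[3] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 35:855–881, 2006.

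[4] U. Bertelè and F. Brioschi. *Nonserial Dynamic Programming.* Academic Press, 1972.

[5] A. Bhathena, S. Fattahi, A. Gómez, and S. Küçükyavuz. Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103, 2026.

[6] D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM Journal on Optimization*, 28:1121–1150, 2018.

[7] H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25:1305–1317, 1996.

[8] A. Brøndsted and R. T. Rockafellar. On the subdifferentiability of convex functions. *Proceedings of the American Mathematical Society*, 16:605–611, 1965.

[9] T. F. Coleman and L. A. Hulbert. A direct active set algorithm for large sparse quadratic programs with simple bounds. Technical Report 88-926, Cornell University, 1988.

[10] Y. Crama, P. Hansen, and B. Jaumard. The basic algorithm for pseudo-Boolean programming revisited. *Discrete Applied Mathematics*, 29:171–185, 1990.

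[11] A. Del Pia and A. Khajavirad. Treewidth and the complexity of box-constrained quadratic programs. arXiv:2609.35595, 2026.

[12] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738, 2023.

[13] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[14] J. A. Kelner and E. Nikolova. On the hardness and smoothed complexity of quasi-concave minimization. In *Proceedings of the 48th IEEE Symposium on Foundations of Computer Science*, 2007.

[15] A. Kontogiannis, A. Pagourtzis, and I. Panageas. The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880, 2026.

[16] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan. The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5):223–228, 1980.

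[17] R. J. Lipton, D. J. Rose, and R. E. Tarjan. Generalized nested dissection. *SIAM Journal on Numerical Analysis*, 16:346–358, 1979.

[18] D. Lokshtanov, D. Marx, and S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. *ACM Transactions on Algorithms*, 14(2), 2018.

[19] C. D. Maranas and C. A. Floudas. Global minimum potential energy conformations of small molecules. *Journal of Global Optimization*, 4:135–170, 1994.

[20] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[21] K. G. Murty and S. N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. *Mathematical Programming*, 39:117–129, 1987.

[22] C. Raphael. Coarse-to-fine dynamic programming. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23:1379–1390, 2001.

[23] H. Röglin and B. Vöcking. Smoothed analysis of integer programming. *Mathematical Programming*, 110:21–56, 2007.

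[24] D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5:266–283, 1976.

[25] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51:385–463, 2004.
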